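# The Sharp Gradient Complexity of the Gaussian Lasso in the Proportional Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with the exact leading constant, how many gradient evaluations are needed to minimize an $\ell_1$-regularized least-squares objective with an $M\times N$ Gaussian sensing matrix. The dimensions grow proportionally, the regularization parameter and noise level are fixed and positive, and the signal has bounded mean square. The minimizer has $s$ nonzero entries, with $s/M$ bounded away from $0$ and $1$. For every vanishing tolerance $\varepsilon$, including $\varepsilon=0$, the answer is $1+o(1)$ times the first $l$ for which $\binom sl/\binom Ml\le\varepsilon$. This is what conjugate gradients would need on $s$ Gaussian columns given in advance. The lower bound holds for all adaptive randomized gradient methods. It is attained by a full-memory proximal extension of conjugate gradients that has no tuning parameter and terminates after $s+O(\log N)$ gradients. The same complexity holds for the non-convex $\ell_1-\ell_2$ model when $\varepsilon N\to\infty$.

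## 1 Introduction

Compressive sensing [11] seeks a signal $\bar x\in\mathbb R^N$ from measurements
$$b=A\bar x+n. \tag{1}$$
Throughout, $A\in\mathbb R^{M\times N}$ has independent $\mathcal N(0,1/M)$ entries, the noise $n\sim\mathcal N(0,\sigma^2I)$ is independent of $A$, and $\bar x$ is deterministic. The standard estimate, the lasso, minimizes
$$F(x)=\lambda\|x\|_1+g(x),\qquad g(x)=\tfrac12\|Ax-b\|^2, \tag{2}$$
where $\lambda>0$ and $\|\cdot\|$ is the Euclidean or spectral norm. Almost surely the minimizer $x^*$ is unique and its support $S^*$ has size $s\le M$ [24]. We write $\Gamma(x)=F(x)-F(x^*)$.

Without the $\ell_1$ term, the method of choice is conjugate gradients (CG). Hu, Lou, Wang, Yan, Yang and Ye [15] proposed to carry its speed over to (2), and to the $\ell_1-\ell_2$ model, by inserting the Fletcher–Reeves (FR) momentum into a proximal iteration with a fixed step. They observed acceleration on Gaussian matrices. Their theorem, however, concerns quadratics, and it multiplies the CG rate by a factor that depends on the basis the iteration generates. Two questions remain. Can the CG rate be reached on (2) from a cold start, when the support is unknown? Can any other momentum rule, or any gradient method at all, be faster?

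We answer both questions in the following regime.

**Assumption 1.** $N\to\infty$ and $M/N\to\delta\in(0,\infty)$. The numbers $\lambda,\sigma>0$ are fixed, and $\|\bar x\|^2=O(N)$. For some fixed $\eta>0$, we have $\eta M\le s\le(1-\eta)M$ with probability tending to one.

The last condition describes the typical behavior, since $s/M$ is known to concentrate around a number in $(0,1)$ in this regime [19]. Define
$$\pi_l(s)=\prod_{j=0}^{l-1}\frac{s-j}{M-j},\qquad l_*(\varepsilon)=\min\{l:\pi_l(s)\le\varepsilon\}. \tag{3}$$
Since $F(0)$ is of order $N$, we measure accuracy by $\Gamma\le\varepsilon N$. Our main result, Theorem 3, says that under Assumption 1 the optimal number of gradient evaluations is
$$(1+o(1))\,l_*(\varepsilon)\qquad\text{for every sequence }\varepsilon=\varepsilon_N\to0 .$$
There is no restriction on how fast $\varepsilon$ decreases with $N$. If $\log(1/\varepsilon)=o(N)$, the optimal number is
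$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log(M/s)}. \tag{4}$$
At higher accuracy the convergence is superlinear, and the exact solution costs $(1+o(1))s$ gradients. To leading order, therefore, finding the support is free, and the other $N-s$ columns are of no help.

We count gradient evaluations in exact arithmetic. The optimal method stores all of its gradients and solves auxiliary convex problems that require no further access to $A$.

Section 2 reviews earlier work and proves a non-asymptotic lower bound for all supports at once. Section 3 presents the optimal method and treats the $\ell_1$ and $\ell_1-\ell_2$ models. Section 4 concludes.

## 2 Minimizing a quadratic on a support

Once a support and its signs are fixed, (2) is a quadratic problem. We review the literature in Section 2.1, specify the oracle in Section 2.2, and prove the lower bound in Section 2.3.

### 2.1 Literature review

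On Gaussian least-squares problems the error of CG is almost deterministic [9]. Average-case optimal methods of polynomial type are known for quadratics [21]. Lower bounds against arbitrary adaptive algorithms for linear systems were proved in [6, 10]. These results do not involve a non-smooth term.

For (2), FISTA has the rate $O(1/l^2)$ [3]. Restricted eigenvalue conditions give geometric rates [1, 18], without matching leading constants. Sharp local rates are known once the support has been identified [17]. CG steps have been combined with proximal steps in several ways [8, 14, 23]. A local analysis cannot give (4), because the desired accuracy may be reached before the support is identified, and because the support depends on $A$.

The closest results concern approximate message passing (AMP) [12], a fixed-step thresholding iteration with momentum coefficient $\|x\|_0/M$. Its iterates approach $x^*$ if first $N$ and then the iteration number tend to infinity [2]. Its Bayesian version is optimal for estimating $\bar x$ among Lipschitz first-order methods with a fixed number of iterations [7, 20]. We study the cost of computing $x^*$, allow arbitrary measurable methods, and let the number of iterations grow up to order $N$. We know of no earlier matching bounds with a sharp leading constant for this problem.

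Standard Gaussian, chi-square and covering estimates are used below without further comment; see [25].

### 2.2 Gradient calls

A *gradient method* is given $b$ and $A^Tb$. A *call* at $v$ returns $Av$ and $A^TAv$, and hence $g(v)$ and $\nabla g(v)$. The method chooses its calls by any measurable, possibly randomized, rule and outputs a point $y^{(l)}$ after $l$ calls. All other computation is free. This includes FISTA, AMP, and the schemes of [15] with any momentum rule.

The following conditioning lemma is standard; compare [6]. Let $G$ be an $M\times(N+1)$ matrix with independent $\mathcal N(0,1/M)$ entries, accessed through $v\mapsto(Gv,G^TGv)$. By linearity we may orthonormalize the calls, replacing a redundant call by any new direction. Let $V_k$ be the span of the first $k$ calls. Let $P_k$ and $Q_k$ be the orthogonal projectors onto $GV_k$ and $V_k^\perp$. For the next unit call $v\perp V_k$, write
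$$(I-P_k)Gv=\omega u,\qquad G^Tu=\omega v+q, \tag{5}$$
where $\omega\ge0$ and $\|u\|=1$. Then $q\perp V_{k+1}$.

**Lemma 1.** *Let $k<\min(M,N+1)$. Given the first $k$ calls and the method's randomness, $P_kG$ is known, and $(I-P_k)G$ is a matrix from $V_k^\perp$ to $(GV_k)^\perp$ with independent $\mathcal N(0,1/M)$ entries. Moreover, $M\omega^2\sim\chi^2_{M-k}$ and $q\sim\mathcal N(0,Q_{k+1}/M)$ are conditionally independent.*

*Proof.* The first statement is clear for $k=0$. Suppose it holds for $k$, and put $\tilde G=(I-P_k)G$. The next call reveals exactly the column $\tilde Gv=\omega u$ and the vector $q=Q_{k+1}\tilde G^Tu$. The matrix $\tilde GQ_{k+1}$ is independent of this column. By rotation invariance, its row in the direction $u$ and its rows orthogonal to $u$ are independent Gaussians. This proves the second statement for $k$ and the first for $k+1$. ∎

In particular $\omega>0$, so $G$ is injective on $V_{k+1}$ almost surely.

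### 2.3 A lower bound on every support

Let $\mathbb R^S$ denote the vectors supported on $S\subset\{1,\dots,N\}$. For $|S|\le M$ and a sign vector $\xi\in\{\pm1\}^S$, let $x_{S,\xi}$ minimize $g(x)+\lambda\langle\xi,x\rangle$ over $\mathbb R^S$. Thus
$$\langle b-Ax_{S,\xi},Aw\rangle=\lambda\langle\xi,w\rangle\qquad\text{for all }w\in\mathbb R^S. \tag{6}$$
Put $\Lambda_d=\log(2e(M+N)/d)$. The next theorem does not need Assumption 1.

**Theorem 1.** *For every $\theta\in(0,1)$ there is a constant $C$, depending only on $\theta$, with the following property. Fix any $M,N,\bar x$, any $\sigma\ge0$ and $\lambda>0$, any gradient method, and any $d_0\ge C$. With probability at least $1-4e^{-d_0}$,*
$$\|A(y^{(l)}-x_{S,\xi})\|^2\ \ge\ \lambda^2d\,\pi_l(d)\,\exp\!\big(-C\Lambda_d\sqrt{l+1}\big) \tag{7}$$
*holds simultaneously for all $S$ of size $d\in[d_0,M]$, all $\xi$, and all $0\le l\le(1-\theta)d$.*

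*Proof.* Fix $S$, $\xi$ and $l$. Write $n=\sigma\sqrt M\,n_0$ with $n_0\sim\mathcal N(0,I/M)$, and set $G=[A,n_0]$. A call to $G$ at $(\bar x,\sigma\sqrt M)$ reveals $b$ and $A^Tb$. We make this call, then the $l$ calls of the method, and then a call at $y^{(l)}$, padding vectors with a zero. After these $K=l+2$ calls,
$$Ay^{(l)}-b\in GV_K. \tag{8}$$

*Step 1: a test vector.* Starting from $w_0=\xi/\sqrt d$, we construct vectors $w_k\in\mathbb R^S$, determined by the first $k$ calls, such that
$$P_kGw_k=0,\qquad\langle w_0,w_k\rangle=1. \tag{9}$$
Let $e_k=Q_kw_k$, and let $v$ be the next call. The space
$$W=\{w\in\mathbb R^S:\ P_kGw=0,\ \ w\perp w_0,\ v,\ e_k\}$$
has dimension at least $n_k:=d-k-3$. The map $Q_k$ is injective on $W$. Indeed, if $w\in W\cap V_k$, then $Gw=P_kGw=0$, so $w=0$.

Before the call is answered, choose a subspace $E\subset Q_kW$ of dimension $n_k$. It is orthogonal to $V_{k+1}$ and to $e_k$. We can therefore write $e_k=av+a'v'$, where $v'$ is a unit vector orthogonal to $V_{k+1}$ and $E$.

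After the call, let $q_E$ be the projection of $q$ onto $E$, and take $h\in W$ with $Q_kh=q_E$. By (5),
$$\langle u,Gh\rangle=\|q_E\|^2,\qquad\langle u,Gw_k\rangle=a\omega+a'\langle q,v'\rangle=:t .$$
Hence $w_{k+1}=w_k-th/\|q_E\|^2$ satisfies (9), and $e_{k+1}=a'v'-tq_E/\|q_E\|^2$. By the triangle inequality in the plane,
$$\|e_{k+1}\|=\Big(a'^2+\frac{t^2}{\|q_E\|^2}\Big)^{1/2}\le R_k\|e_k\|,\qquad R_k=\frac{\max(X,Y)+|Z|}{Y}, \tag{10}$$
where $(X,Y,Z)=\sqrt M\,(\omega,\|q_E\|,\langle q,v'\rangle)$. By Lemma 1, given the past, these variables are independent with laws $\chi_{M-k}$, $\chi_{n_k}$ and $\mathcal N(0,1)$. Thus the $R_k$ are independent, and their laws do not depend on the method.

*Step 2: moments.* Put $m_k=M-k\ge n_k$ and
$$\Xi=\max\Big(\frac X{\sqrt{m_k}},\frac Y{\sqrt{n_k}}\Big)+\frac{|Z|}{\sqrt{n_k}} .$$
Then $R_k^2\le m_k\Xi^2/Y^2$. The variable $\Xi$ is a $\sqrt{2/n_k}$-Lipschitz function of standard Gaussians, with mean at most $1+4/\sqrt{n_k}$. For an integer $1\le\nu\le n_k/8$, it follows that
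$$\mathbb E\,\Xi^{4\nu}\le\mathbb E\,e^{4\nu(\Xi-1)}\le e^{16\nu/\sqrt{n_k}+16\nu^2/n_k}.$$
Also,
$$\mathbb E\,(n_k/Y^2)^{2\nu}=\prod_{j=1}^{2\nu}\frac{n_k}{n_k-2j}\le e^{16\nu^2/n_k}.$$
The Cauchy–Schwarz inequality gives
$$\mathbb E\,(n_kR_k^2/m_k)^\nu\le e^{8\nu/\sqrt{n_k}+16\nu^2/n_k}.$$

For $d\ge C$ we have $K\le d-2$ and $n_k\ge\theta d/2$ for all $k<K$. Take $\nu=\lfloor\theta d/(16\sqrt K)\rfloor\ge1$. By Markov's inequality, outside an event of probability $e^{-3d\Lambda_d}$,
$$\sum_{k<K}\log\frac{n_kR_k^2}{m_k}\le\frac{8K}{\sqrt{\theta d/2}}+\frac{32K\nu}{\theta d}+\frac{3d\Lambda_d}{\nu}\le C\Lambda_d\sqrt K. \tag{11}$$
By (9) and Lemma 1, $\|Aw_K\|^2$ has the conditional law of $\|e_K\|^2\chi^2_{M-K}/M$. Since $d\le M$, outside another event of probability $e^{-3d\Lambda_d}$ we have
$$\|Aw_K\|^2\le11\Lambda_d\|e_K\|^2. \tag{12}$$

*Step 3: conclusion.* By (8), (9) and (6),
$$\langle A(y^{(l)}-x_{S,\xi}),Aw_K\rangle=\langle b-Ax_{S,\xi},Aw_K\rangle=\lambda\sqrt d .$$
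The left side of (7) is therefore at least $\lambda^2d/\|Aw_K\|^2$. Now use (10)–(12), $\|e_0\|=1$, and
$$\prod_{k<K}\frac{n_k}{m_k}\ge\pi_l(d)\,(\theta/2)^5(d/M)^2 .$$
This proves (7) for the fixed triple $(S,\xi,l)$, after enlarging $C$.

For each $d$ there are at most $d\,2^d\binom Nd\le e^{2d\Lambda_d}$ triples. The total failure probability is at most $\sum_{d\ge d_0}2e^{-d\Lambda_d}\le4e^{-d_0}$. ∎

Because (7) holds for all supports, it applies to the random support of $x^*$. The price of this uniformity is only the factor $\exp(-C\Lambda_d\sqrt{l+1})$.

To pass to objective values, let $p^*=A^T(b-Ax^*)/\lambda\in\partial\|x^*\|_1$. Expanding $g$ at $x^*$ gives
$$\Gamma(x)=\tfrac12\|A(x-x^*)\|^2+\lambda\sum_i\big(|x_i|-p_i^*x_i\big), \tag{13}$$
and each summand is non-negative. Under Assumption 1, every gradient method therefore satisfies, with probability tending to one,
$$\Gamma(y^{(l)})\ \ge\ \tfrac12\|A(y^{(l)}-x^*)\|^2\ \ge\ N\pi_l(s)\,e^{-C_\theta\sqrt{l+1}}\qquad\text{for all }l\le(1-\theta)s. \tag{14}$$

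## 3 Minimizing the regularized objective

We now construct a method that matches (14). In this section $V_l\subset\mathbb R^N$ is the span of its first $l$ calls, $Q_l$ projects onto $V_l^\perp$, and $P_l$ projects onto $\operatorname{span}(b)+AV_l$. After $l$ calls the matrix $P_lA$ is known. Define
$$g_l(x)=\tfrac12\|P_lAx-b\|^2+\tfrac{\gamma_l}2\|Q_lx\|^2,\qquad\gamma_l=\frac{\max(M-l-1,\,1)}M,$$
and $F_l=\lambda\|\cdot\|_1+g_l$. When $\bar x=0$ and $l<M-1$, Lemma 1 shows that $g_l$ is the conditional expectation of $g$ given the calls. Starting from $V_0=\{0\}$ and $y^{(0)}=0$, iterate
$$\begin{cases}x^{(l)}=\arg\min_x F_l(x),\\ V_{l+1}=V_l+\operatorname{span}(x^{(l)})\quad\text{(one call)},\\ y^{(l+1)}=\arg\min_{y\in V_{l+1}}F(y).\end{cases} \tag{15}$$
We call (15) the *conjugate proximal gradient* method (CPG). Put $c_l=\|Q_lx^{(l)}\|$. If $c_l=0$, the method stops without a further call and outputs $x^{(l)}$ from then on. Otherwise we say that step $l$ is *executed*.

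The optimality condition for $x^{(l)}$ reads
$$x^{(l)}=\mathbf{prox}_{\ell_1}\Big((I-Q_l)x^{(l)}-\gamma_l^{-1}A^T(P_lAx^{(l)}-b);\ \lambda/\gamma_l\Big),$$
where $\mathbf{prox}_{\ell_1}(\cdot\,;t)$ is soft thresholding at level $t$. The argument is a linear combination of earlier iterates and gradients. Thus CPG is a proximal method with the prescribed step $1/\gamma_l$ and an implicitly chosen multi-step momentum. When $\lambda=0$, induction shows that $V_l$ is the Krylov space of $(A^TA,A^Tb)$, so $y^{(l)}$ is exactly the CG iterate.

The ingredients of (15) have precedents. Apart from the extra vector $b$, the Hessian
$$H_l=A^TP_lA+\gamma_lQ_l$$
is the multi-secant BFGS update of $\gamma_lI$ [22]. Proximal quasi-Newton steps appear in [4, 16], and subspace minimization for sparse recovery appears in [13].

We record the identities that drive the analysis. Since $(I-P_l)A$ vanishes on $V_l$,
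$$g(x)-g_l(x)=\tfrac12\|(I-P_l)AQ_lx\|^2-\tfrac{\gamma_l}2\|Q_lx\|^2. \tag{16}$$
So $F$ and $F_l$ have the same values and subdifferentials at points of $V_l$. In particular, $c_l=0$ implies $x^{(l)}=x^*$.

For an executed step put $v_l=Q_lx^{(l)}/c_l$, and write
$$(I-P_l)Av_l=\omega_lu_l,\qquad A^Tu_l=\omega_lv_l+q_l,$$
as in (5). Let $p^{(l)}=-\nabla g_l(x^{(l)})/\lambda\in\partial\|x^{(l)}\|_1$. Differentiating (16) gives the residual
$$r^{(l)}:=\lambda p^{(l)}+\nabla g(x^{(l)})=c_l\big[(\omega_l^2-\gamma_l)v_l+\omega_lq_l\big]\in\partial F(x^{(l)}). \tag{17}$$
We have $r^{(l)}\in\partial F_{l+1}(x^{(l)})$ and $0\in\partial F_{l+1}(x^{(l+1)})$. With $\Delta_l=x^{(l)}-x^{(l+1)}$, monotonicity of $\partial\|\cdot\|_1$ yields
$$\gamma_{l+1}c_{l+1}^2\le\Delta_l^TH_{l+1}\Delta_l\le\langle r^{(l)},\Delta_l\rangle. \tag{18}$$
The choice of $\gamma_l$ makes the first term in (17) small. The residual is then close to a fresh Gaussian vector, and only its projection onto a space of dimension about $s-l$ enters (18).

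### 3.1 The convex $\ell_1$ model

Assumption 1 is in force from now on, and $N$ is large. The constants $c,C>0$ depend only on the constants in that assumption. Further dependence is shown by a subscript. Let
$$\mu(t)=\#\{i\notin S^*:\ |p_i^*|\ge1-t\}$$
count the nearly active coordinates. Inequality (19) below is of a known type; compare [5].

**Lemma 2.** *There is an event $\Omega$, of probability tending to one, on which $\eta M\le s\le(1-\eta)M$, $\|A\|\le C$, $\|b\|^2+\|x^*\|^2\le CN$, and*
$$\|h\|\le C\big(\|Ah\|+\|h_{T^c}\|_1/\sqrt N\big)\quad\text{for all }h\text{ and all }|T|\le(1-\tfrac34\eta)M. \tag{19}$$
*For $0<t<1$ we have $\mathbb E[\mu(t)\mathbf 1_\Omega]\le CtN$. On $\Omega\cap\{\mu(t)\le\eta M/4\}$,*
$$\|x-x^*\|\le C\Big(\sqrt{\Gamma(x)}+\frac{\Gamma(x)}{t\sqrt N}\Big)\quad\text{for all }x. \tag{20}$$

*Proof.* The bounds $\|A\|\le C$ and $\|b\|^2\le CN$ are standard. Let $d=\min(N,\lfloor(1-\eta/2)M\rfloor)$. The $d$-sparse unit vectors have a $\rho$-net of size at most $2^N(3/\rho)^d$. For a fixed unit vector $h$ we have $\mathbb P(\|Ah\|\le a)\le(\sqrt e\,a)^M$. Take $a=(C+1)\rho$. Since $M-d\ge\eta M/2$, the union bound tends to zero for a small constant $\rho$. Hence $\|Ah\|\ge\rho\|h\|$ for all $d$-sparse $h$.

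For general $h$, add to $T$ the indices of the $\lfloor\eta M/4\rfloor$ entries of $h_{T^c}$ that are largest in magnitude. The remaining part of $h$ has norm at most $C\|h_{T^c}\|_1/\sqrt N$, which gives (19). Taking $T=\emptyset$ and using $F(x^*)\le F(0)$ bounds $\|x^*\|$.

Let $a_i$ be the $i$th column of $A$. Let $z_i$ be the optimal residual $b-Ax$ for problem (2) with that column deleted. If $i\notin S^*$, then $z_i=b-Ax^*$ and $\lambda p_i^*=\langle a_i,z_i\rangle$. In that case, on $\Omega$,
$$\|z_i\|\ge\lambda\sqrt s/\|A\|\ge c\sqrt N .$$
Given $b$ and the other columns, $z_i$ is fixed and $a_i$ is Gaussian with covariance $(M+\bar x_i^2/\sigma^2)^{-1}I\succeq I/(CN)$. So whenever $\|z_i\|\ge c\sqrt N$, the conditional density of $\langle a_i,z_i\rangle$ is at most $C$. Its modulus then lies in $[\lambda(1-t),\lambda]$ with probability at most $Ct$. Summing over $i$ proves the bound on $\mu(t)$.

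Finally, take $T=\{i:|p_i^*|\ge1-t\}$ and $h=x-x^*$. By (13), $\Gamma(x)\ge\frac12\|Ah\|^2+\lambda t\|h_{T^c}\|_1$. Now (19) gives (20). ∎

**Theorem 2.** *Under Assumption 1 there is a constant $C$, and for every $\zeta>0$ a constant $C_\zeta$, such that the following holds for large $N$ with probability at least $1-\zeta$. CPG stops at $x^*$ after at most $s+C\log N$ calls, and*
$$\Gamma(y^{(l)})\le C_\zeta N\prod_{j=0}^{l-1}\Big(\frac{s-j}{M-j}+\zeta\Big)\qquad\text{for all }0\le l\le s. \tag{21}$$

*Proof.* We may assume $\zeta\le\eta/4$. Let $\tau>0$ be a small number, chosen below in terms of $\zeta$. We work on the part of $\Omega$ where
$$\mu(2\tau)\le\sqrt\tau N,\qquad\mu(N^{-2})=0 .$$
By Lemma 2 and Markov's inequality, this event has probability at least $1-C\sqrt\tau-o(1)$.

Put $L=\lfloor(1-\eta/2)M\rfloor$ and $\Gamma_l=\Gamma(y^{(l)})$. The sequence $\Gamma_l$ is non-increasing. We consider only indices $l\le L$ that the method reaches. For these, $\eta/3\le\gamma_l\le1$, and so
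$$A^TA\preceq A^TP_lA+\|A\|^2Q_l\preceq C_0H_l,\qquad\|H_l\|\le C, \tag{22}$$
with a constant $C_0\ge1$.

*Step 1: a slow global rate.* Write $y=y^{(l)}$, $h=x^{(l)}-y$ and $D=F(y)-F_l(x^{(l)})$. Since $x^{(l)}$ minimizes $F_l$ and $F_l(y)=F(y)$, we have $D\ge\frac12h^TH_lh$. For $t=1/C_0$, convexity and (22) give
$$F(y+th)-F(y)\le t\Big[\lambda\|x^{(l)}\|_1-\lambda\|y\|_1+\langle\nabla g(y),h\rangle+\tfrac12h^TH_lh\Big]=-tD .$$
As $y+th\in V_{l+1}$, it follows that $D\le C_0(\Gamma_l-\Gamma_{l+1})$.

On the other hand, by (16), for $0\le t\le1$,
$$F_l\big(y+t(x^*-y)\big)\le F(y)-t\Gamma_l+\tfrac12t^2\|x^*\|^2 .$$
Both $\Gamma_l$ and $\|x^*\|^2$ are at most $CN$. Taking $t=\Gamma_l/(CN)$ gives $D\ge\Gamma_l^2/(2CN)$. The two bounds on $D$ imply $\Gamma_l\le CN/(l+1)$.

We also have $\gamma_lc_l^2\le h^TH_lh$ and $\lambda(p^{(l)}-p^*)=-A^TA(y-x^*)-H_lh$. Together with (13), these give
$$c_l^2+\|p^{(l)}-p^*\|^2\le C\Gamma_l\le\frac{CN}{l+1}. \tag{23}$$

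*Step 2: the supports.* By (23) there is a constant $l_0=l_0(\tau)$ such that $\|p^{(l)}-p^*\|^2\le\tau^3N/8$ for $l\ge l_0$. Define
$$I_l=\{i:|p_i^{(l)}|\ge1-\tau\}.$$
This set is known before the call at $x^{(l)}$. For an executed step $l\in[l_0,L)$, let $J_l$ be the set of coordinates where $p^{(l)}$ or $p^{(l+1)}$ differs from $p^*$ by more than $\tau/2$. Then $|J_l|\le\tau N$.

The set $T_l=I_l\cup J_l$ contains the supports of $x^{(l)}$, $x^{(l+1)}$ and $x^*$. On $T_l\setminus J_l$ we have $|p_i^*|\ge1-2\tau$. Hence, for small $\tau$,
$$|T_l|\le s+2\sqrt\tau N\le(1-\tfrac34\eta)M. \tag{24}$$

By (19), (22) and (18), $\|\Delta_l\|^2\le C\langle r^{(l)},\Delta_l\rangle$. By (17), $\|r^{(l)}\|\le Cc_l$. Therefore
$$c_{l+1}\le\|\Delta_l\|\le Cc_l. \tag{25}$$
Similarly, applying (19) to $h'=x^{(l)}-x^*$ gives
$$\Gamma_{l+1}\le\Gamma(x^{(l)})\le\langle r^{(l)},h'\rangle-\tfrac12\|Ah'\|^2\le Cc_l^2. \tag{26}$$

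*Step 3: almost every step is good.* Let $\Pi_E$ denote projection onto a subspace $E$. Call an executed step $l<L$ *good* if it satisfies both of the following conditions, and *bad* otherwise.

(a) $|\omega_l^2-\gamma_l|\le\tau$ and $\big|\|q_l\|^2-(N-l-1)/M\big|\le\tau$.

(b) For every $J$ with $|J|\le\tau N$, the space $E=Q_{l+1}\mathbb R^{I_l\cup J}$ satisfies
$$\sqrt M\,\|\Pi_Eq_l\|\le\sqrt{\dim E}+2\sqrt{\tau N\log(e/\tau)} .$$

Let $\mathbb P_0$ be the law of $(A,b)$ when $\bar x=0$. Under $\mathbb P_0$, Lemma 1 applies to $G=[A,\,b/(\sigma\sqrt M)]$, with the last coordinate vector as the first call. Thus, given the past,
$$M\omega_l^2\sim\chi^2_{M-l-1},\qquad q_l\sim\mathcal N(0,Q_{l+1}/M).$$
The spaces in (b) are determined by the past. There are at most $(e/\tau)^{\tau N}$ of them, and each violates (b) with probability at most $(e/\tau)^{-2\tau N}$. So a step is bad with conditional probability at most $e^{-c\tau^2N}$. For every integer $B$,
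$$\mathbb P_0(\text{at least }B\text{ bad steps})\le M^Be^{-cB\tau^2N}.$$

The run of CPG depends only on $(A,b)$. The true law of this pair has density
$$\frac{d\mathbb P}{d\mathbb P_0}=\exp\frac{\|b\|^2-\|b-A\bar x\|^2}{2\sigma^2},$$
which is at most $e^{CN}$ on $\Omega$. Choose a constant $B=B(\tau)$ with $cB\tau^2>C+1$. After discarding an event of probability $o(1)$, there are fewer than $B$ bad steps.

*Step 4: contraction.* Let $l\ge l_0$ be good. Put $E=Q_{l+1}\mathbb R^{T_l}$ and $k_l=\dim(V_{l+1}\cap\mathbb R^{S^*})$. Since $S^*\subset T_l$, (24) gives
$$\dim E\le s-k_l+2\sqrt\tau N .$$
The vector $Q_{l+1}\Delta_l$ lies in $E$ and has norm $c_{l+1}$, and $q_l\perp V_{l+1}$. So (17), (18) and (25) yield
$$\gamma_{l+1}c_{l+1}^2\le C\tau c_l^2+\omega_l\|\Pi_Eq_l\|\,c_lc_{l+1}.$$
Solving this quadratic inequality gives
$$\frac{c_{l+1}}{c_l}\le\frac{\omega_l\|\Pi_Eq_l\|}{\gamma_{l+1}}+C\sqrt\tau .$$
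Insert (a), (b) and the bound on $\dim E$. The constants do not depend on $\tau$. We can therefore fix $\tau$ so small that the total discarded probability is at most $\zeta$ and
$$\frac{c_{l+1}^2}{c_l^2}\le\frac{s-k_l}{M-l}+\frac\zeta2. \tag{27}$$

*Step 5: identification and termination.* For $l\le\sqrt N$, the right side of (27) is at most $1-\eta/2$. Using (23) at $l_0$, (25) at the bad steps, and (26), we obtain $\Gamma_l\le C_\zeta N(1-\eta/2)^l$ in this range.

Let $l_1=\lceil14\eta^{-1}\log N\rceil$. By (23) and monotonicity of $\Gamma_l$, we have $\|p^{(l)}-p^*\|<N^{-2}$ for $l_1\le l\le L$. Since $\mu(N^{-2})=0$, these $x^{(l)}$ are supported on $S^*$.

The iterates of executed steps are linearly independent. Hence every executed step $l<L$ satisfies
$$l+1-l_1\le k_l\le s .$$
The method therefore stops after at most $s+l_1<L$ calls. Moreover, since $l_1=o(N)$, (27) becomes
$$\frac{c_{l+1}^2}{c_l^2}\le\frac{s-l}{M-l}+\zeta\qquad\text{for all good }l\ge l_0. \tag{28}$$
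Multiply these inequalities, use (25) at the bad steps, and apply (26). At most $l_0+B+1$ factors of the product in (21) are missing from the resulting bound. Each is at least $\zeta$, so they can be absorbed into $C_\zeta$. ∎

For a gradient method $\mathcal M$, let $l_{\mathcal M}(\varepsilon)$ be the first $l$ with $\Gamma(y^{(l)})\le\varepsilon N$.

**Theorem 3.** *Suppose Assumption 1 holds. Let $\varepsilon=\varepsilon_N\ge0$ tend to zero, and fix $\alpha>0$. For every gradient method $\mathcal M$, which may depend on $N$ and on all model parameters,*
$$\mathbb P\big(l_{\mathcal M}(\varepsilon)\ge(1-\alpha)\,l_*(\varepsilon)\big)\to1 .$$
*For CPG,*
$$\mathbb P\big(l_{\rm CPG}(\varepsilon)\le(1+\alpha)\,l_*(\varepsilon)\big)\to1 .$$
*Both statements remain true if accuracy is measured by $\|y^{(l)}-x^*\|^2\le\varepsilon N$.*

*Proof.* Work on $\Omega$, write $l_*=l_*(\varepsilon)\le s+1$, and fix $\theta\in(0,1/4)$. Every factor of $\pi_l(s)$ is at most $1-\eta$. Also $\pi_l(s)\ge(\eta/2)^l$ for $l\le\eta M/2$, so $l_*\to\infty$ uniformly on $\Omega$.

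For the lower bound, let $l\le(1-\theta)(l_*-1)$. Then $l\le(1-\theta)s$, and the right side of (14) is at least
$$N\,\pi_{l_*-1}(s)\cdot(1-\eta)^{-\theta(l_*-1)}e^{-C_\theta\sqrt{l_*}} .$$
Here $\pi_{l_*-1}(s)>\varepsilon$, and the factor after the dot tends to infinity. Since $\|A\|\le C$, this proves the lower bound for both measures of accuracy.

For the upper bound, put $l=\lceil(1+\theta)l_*\rceil$. If $l>(1-\theta)s$, then CPG terminates within $s+C\log N\le(1+4\theta)l_*$ calls. Otherwise every factor of $\pi_l(s)$ is at least $\theta\eta$. For $\zeta\le\theta^2\eta^2/4$, (21) then gives
$$\Gamma(y^{(l)})\le C_\zeta N\varepsilon\,(1-\eta)^{\theta l_*}e^{2\zeta l_*/(\theta\eta)}\le C_\zeta N\varepsilon\,e^{-\theta\eta l_*/2}.$$
This is at most $\varepsilon N$ for large $N$. By (20) with $t=\zeta$, the same is true of $\|y^{(l)}-x^*\|^2$, outside a further event of probability at most $C\zeta$. Finally, $\zeta$ and $\theta$ can be taken arbitrarily small. ∎

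To compare with the classical bound, recall that the Gram matrix of $s$ independent Gaussian columns has asymptotic condition number
$$\kappa=\Big(\frac{1+\sqrt{s/M}}{1-\sqrt{s/M}}\Big)^2,\qquad\text{so that}\qquad\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\sqrt{\frac sM}.$$
Formula (4) says that this CG factor is the optimal rate per gradient for $\|y^{(l)}-x^*\|$. This holds even when $M<N$, where $A^TA$ is singular.

The two bounds together also determine the FR ratios $\beta^{(j+1)}=\|r^{(j+1)}\|^2/\|r^{(j)}\|^2$ of the optimal method.

**Corollary 1.** *Suppose Assumption 1 holds. Fix $\theta\in(0,1)$ and $\alpha>0$, let $l_N\to\infty$, and put $l=\min(l_N,\lfloor(1-\theta)s\rfloor)$. The fraction of indices $j<l$ with*
$$\Big|\beta^{(j+1)}-\frac{s-j}{M-j}\Big|>\alpha$$
*tends to zero in probability.*

*Proof.* Work on the events of Theorem 2 and of (14), the latter with $\theta/2$. By (14), steps $0,\dots,l$ are executed. For $l_0\le j<l$ put
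$$\phi_j=\log\frac{c_{j+1}^2}{c_j^2}-\log\frac{s-j}{M-j}.$$
By (14), (26) and (23), $\sum_j\phi_j\ge-o(l)$. By (28), $\phi_j\le\zeta/(\theta\eta)$ at good steps. By (25), $\phi_j\le C_\theta$ at the boundedly many bad steps. Hence
$$\sum_j|\phi_j|\le\frac{2\zeta l}{\theta\eta}+o(l).$$
By (17) and (a), a good step has $\|r^{(j)}\|^2/c_j^2=\gamma_j(N-j-1)/M+O(\tau)$. The main term is bounded below because $N-j\ge\theta s$. So $\beta^{(j+1)}=(1+O_\theta(\tau))\,c_{j+1}^2/c_j^2$ whenever steps $j$ and $j+1$ are good. Letting $\zeta$ and $\tau$ tend to zero completes the proof. ∎

For $j=o(N)$, the FR ratio is thus typically close to $s/M$. This is also the value of the AMP momentum coefficient at $x^*$.

### 3.2 The non-convex $\ell_1-\ell_2$ model

The second model considered in [15] is
$$\tilde F(x)=\lambda(\|x\|_1-\|x\|)+g(x).$$
Let $\tilde l_{\mathcal M}(\varepsilon)$ be the first $l$ at which $\tilde F(y^{(l)})$ is within $\varepsilon N$ of the *global* infimum. In our regime the concave term is a small perturbation, and CPG can be run without change.

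**Corollary 2.** *Suppose Assumption 1 holds, $\varepsilon\to0$ and $\varepsilon N\to\infty$. Then both bounds of Theorem 3 hold with $\tilde l$ in place of $l$, and with the same $l_*(\varepsilon)$.*

*Proof.* Fix $t\in(0,1)$. With probability at least $1-Ct-o(1)$, (20) gives
$$\lambda\big|\|x\|-\|x^*\|\big|\le\lambda\|x-x^*\|\le\tfrac12\Gamma(x)+C_t\qquad\text{for all }x .$$
Hence $\tilde F(x)-\tilde F(x^*)$ lies between $\frac12\Gamma(x)-C_t$ and $\frac32\Gamma(x)+C_t$. In particular $0\le\tilde F(x^*)-\inf\tilde F\le C_t$, so
$$\tfrac12\Gamma(x)-C_t\le\tilde F(x)-\inf\tilde F\le\tfrac32\Gamma(x)+2C_t .$$
Since $\varepsilon N\to\infty$, for large $N$ we obtain
$$l_{\mathcal M}(4\varepsilon)\le\tilde l_{\mathcal M}(\varepsilon)\le l_{\mathcal M}(\varepsilon/2).$$
Every factor in (3) is at most $1-\eta$, so multiplying $\varepsilon$ by a constant changes $l_*$ by $O(1)$. Apply Theorem 3 and let $t\to0$. ∎

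This argument does not cover tolerances of order $1/N$ or smaller, and we make no claim about the $\ell_1-\ell_2$ model there.

## 4 Conclusion

Under Assumption 1, the lasso has the same gradient complexity, to leading order, as CG on $s$ Gaussian columns. This holds from slowly vanishing tolerances down to the exact solution. No momentum rule or other gradient method can improve the leading constant, and CPG attains it without knowing the support, its size, the signal or the noise level. The same count applies to global $\ell_1-\ell_2$ minimization for vanishing tolerances $\varepsilon\gg1/N$.

Two questions are left open. The first is whether a recurrence with bounded memory, such as those proposed in [15], can attain (3) at all accuracies. The second is whether Theorem 1, which also applies when $s=o(M)$, has a matching upper bound in that regime.

## References

1. A. Agarwal, S. Negahban, M. J. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.* 40 (2012).
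2. M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory* 58 (2012).
3. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2 (2009).
4. S. Becker, J. Fadili. A quasi-Newton proximal splitting method. *NIPS* (2012).
5. J. D. Blanchard, C. Cartis, J. Tanner. Compressed sensing: how sharp is the restricted isometry property? *SIAM Rev.* 53 (2011).
6. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT* (2020).
7. M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT* (2020).
8. J. Chen, X. Yang. Preconditioned proximal gradient methods with conjugate momentum: a subspace perspective. arXiv:2603.16573 (2026).
9. P. Deift, T. Trogdon. The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic. *Quart. Appl. Math.* 79 (2021).
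10. M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026).
11. D. L. Donoho. Compressed sensing. *IEEE Trans. Inf. Theory* 52 (2006).
12. D. L. Donoho, A. Maleki, A. Montanari. Message-passing algorithms for compressed sensing. *Proc. Natl. Acad. Sci.* 106 (2009).
13. M. Elad, B. Matalon, M. Zibulevsky. Coordinate and subspace optimization methods for linear least squares with non-quadratic regularization. *Appl. Comput. Harmon. Anal.* 23 (2007).
14. S. Hamana, Y. Narushima. Proximal nonlinear conjugate gradient methods for composite optimization. arXiv:2604.11150 (2026).
15. M. Hu, Y. Lou, B. Wang, M. Yan, X. Yang, Q. Ye. Accelerated sparse recovery via gradient descent with nonlinear conjugate gradient momentum. arXiv:2208.12183 (2022).
16. J. D. Lee, Y. Sun, M. A. Saunders. Proximal Newton-type methods for minimizing composite functions. *SIAM J. Optim.* 24 (2014).
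17. J. Liang, J. Fadili, G. Peyré. Activity identification and local linear convergence of forward–backward-type methods. *SIAM J. Optim.* 27 (2017).
18. Q. Lin, L. Xiao. An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization. *Comput. Optim. Appl.* 60 (2015).
19. L. Miolane, A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* 49 (2021).
20. A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101 (2022).
21. F. Pedregosa, D. Scieur. Acceleration through spectral density estimation. *ICML* (2020).
22. R. B. Schnabel. Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado at Boulder (1983).
23. S. Solntsev, J. Nocedal, R. H. Byrd. An algorithm for quadratic $\ell_1$-regularized optimization with a flexible active-set strategy. *Optim. Methods Softw.* 30 (2015).
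24. R. J. Tibshirani. The lasso problem and uniqueness. *Electron. J. Stat.* 7 (2013).
25. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press (2018).
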